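\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{{\cal H}}
\newcommand{\cC}{{\cal C}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}

\title{Thompson Sampling Determines the Optimal PAC-Bayesian\\ Regret Bounds in Adversarial Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor of 4, which PAC-Bayesian regret bounds can be achieved for any given policy class in adversarial episodic reinforcement learning. The factor does not depend on the length of an episode or on the number of states, actions, policies or rounds. The key result is that, for every prior over policies, the worst-case Bayesian regret of Thompson sampling is at most four times the optimal one. As applications we obtain a general law for the cost of model order selection and the optimal regret exponent for policy classes of polynomial metric entropy.
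\end{abstract}

\section{Introduction}

A learner that acts under limited feedback has to decide how much to explore, and it has to decide which hypotheses deserve the effort. Consider a tutoring system that guides each student through a session of exercises. Its designer has a few simple teaching rules and an enormous family of elaborate ones. She wants very small regret against the simple rules and would accept a larger regret against the others. Testing the elaborate rules uses up sessions, and this loss counts against the simple rules too. Which combinations of guarantees can she have?

\citet{SCL+11} proposed PAC-Bayesian analysis as a common framework for these two trade-offs in reinforcement learning. For bandits with $K$ actions and $N$ experts, they expected that the factor $\ln N$ in the regret bound $O(\sqrt{KT\ln N})$ \citep{ACB+02} could be replaced by a $KL$-divergence to a prior. \citet{FKL20} posed a version of this as an open problem. \citet{MZ21} showed that such a bound cannot hold for all comparators at once, and they found the trade-off for the worst classes of given cardinalities up to logarithmic factors. The underlying question remains: given a policy class and a proposed regret bound for each of its members, can any algorithm meet all the bounds?

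This is difficult even when the bounds are all equal. With full information the answer is the sequential Rademacher complexity \citep{RST15}. With bandit feedback there are upper bounds in terms of metric entropy \citep{FK18} and of the capacity of the policy set, the latter nearly tight for particular families \citep{ECMR24}. The information ratio \citep{RVR16,LG21} and the decision-estimation coefficient \citep{FRSS22} apply very generally. However, the upper and lower bounds of \citet{FRSS22} are separated by a term that depends on $\ln N$, which is the model complexity we want to understand. We know of no published result that determines the minimax regret of an arbitrary policy class within a constant factor, even for contextual bandits.

We answer the question within a factor of 4 for episodic reinforcement learning against an adaptive environment. The policies are arbitrary, rewards may depend on the whole trajectory, and each transition may be known, adversarial, or confined to a known convex set. The answer is given by Thompson sampling \citep{Tho33} in its plainest form, which draws one policy from the posterior and follows it for the whole episode. For every prior, the worst-case regret of this algorithm is at most four times what is unavoidable. Consequently, a regret bound is achievable essentially when its average under every prior exceeds the maximal importance-weighted variation of a posterior martingale.

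This may be surprising, because Thompson sampling never plays an action just for the information it brings, and it can be far from optimal in a given environment \citep{RVR18}. We show how to turn an environment that is hard for Thompson sampling into one that is hard for everybody. There are three obstacles. First, another learner may steer toward trajectories with high reward. We prevent this by replacing the dynamics, on the toss of a hidden coin, with a decoy that looks the same and has opposite rewards. Second, another learner may steer toward informative trajectories. We charge for each observation exactly the future regret that it saves. Third, these charges may be unbounded. We stop revealing information once they exceed a constant, and show that little is lost. None of the three steps depends on the length of the episode.

Several ingredients are borrowed. Passing between Bayesian and adversarial regret by the minimax theorem is standard \citep{AABR09,BDKP15,LS19}. Splittings of a posterior and its maximal variation come from repeated games with incomplete information \citep{AM95,MZ77}. The hidden coin is a relative of sequential symmetrization \citep{RST15}. Adversaries that leave the learner indifferent, and the optimality of probability matching, appear in the work of \citet{GPS16} on prediction with few experts. Closest in spirit is the theorem of \citet{SV26}, who compare Bellman recursions to show that, for Bayesian bandits with independent arms, Thompson sampling selects suboptimal arms at most twice as often as any other algorithm. Posterior sampling has also been analyzed for particular families of Markov decision processes \citep{ORVR13,GH26}.

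Section~\ref{sec:main} states the results and Section~\ref{sec:dis} discusses their scope. The proofs are in the appendix.

\section{Main Results}
\label{sec:main}

We first describe the game and introduce a complexity measure for priors. We show that it determines the Bayesian regret, and deduce a description of all achievable regret bounds. We then apply this description to model order selection and to nonparametric classes.

\subsection{Episodic Reinforcement Learning with an Adaptive Environment}

Let ${\cal O}$ and ${\cal A}$ be finite sets of observations and actions. An episode of length $L$ produces a \emph{trajectory} $\tau=(o_0,a_1,o_1,\dots,a_L,o_L)$. A \emph{policy} $\pi$ draws each action from a distribution that may depend on the trajectory so far. We write $\pi(\tau)$ for the product of its action probabilities along $\tau$. A mixture of policies is equivalent to a policy, whose function $\pi(\tau)$ is the corresponding average \citep{Kuh53}.

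A \emph{node} $s$ is a prefix of a trajectory that is empty or ends with an action. Each node has a known nonempty closed convex set $\cC(s)$ of distributions over ${\cal O}$. A \emph{model} $M=(m,r)$ consists of distributions $m(\cdot|s)\in\cC(s)$ for the next observation and of mean rewards $r(\tau)\in[0,1]$. Let $m(\tau)$ be the product of the observation probabilities along $\tau$. The value of a policy is
\[
J(\pi,M)=\sum_\tau\pi(\tau)m(\tau)r(\tau).
\]

The game lasts $T$ rounds. In round $t$ the environment picks a model $M_t$ and the learner picks a policy $\pi_t$. Each may use private randomness and the past trajectories and rewards. The learner then observes a trajectory $\tau_t$ drawn from $\pi_tm_t$ and a Bernoulli reward with mean $r_t(\tau_t)$. (Rewards in $[0,1]$ reduce to this case by randomized rounding, and our lower bounds hold even if $r_t(\tau_t)$ is observed.)

Let $\cH$ be a hypothesis space, possibly infinite, with a policy $\pi_h$ for each $h\in\cH$. The regret against $h$ is
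\[
\Reg_T(h)=\E\sum_{t=1}^T\big[J(\pi_h,M_t)-J(\pi_t,M_t)\big].
\]
The minimax regret $R_T(\cH)$ is the infimum over learners of the supremum of $\Reg_T(h)$ over hypotheses and environments. A learner is \emph{proper} if each $\pi_t$ lies in the closed convex hull of $\{\pi_h\}$. For finite $\cH$ this means that it draws a hypothesis before seeing $o_0$ and follows it throughout the episode.

For $L=1$ we get contextual bandits with context $o_0$, and bandits with expert advice. The contexts are adversarial, smoothed, or drawn from a known distribution, according to the choice of $\cC(\emptyset)$. For general $L$, singletons $\cC(s)$ give known dynamics. Unrestricted $\cC(s)$ give adversarial, partially observed dynamics, as in an extensive-form game with unknown payoffs.

\subsection{Optimality of Thompson Sampling}

A \emph{prior} $\mu$ is a finitely supported distribution over $\cH$. A \emph{Bayesian environment} with prior $\mu$ draws $h^*\sim\mu$ and then runs an environment that may depend on $h^*$. The Bayesian regret is the regret against $h^*$, averaged over $h^*$. \emph{Thompson sampling} draws $h_t$ from the posterior of $h^*$ given the past rounds and plays $\pi_{h_t}$. Taking suprema over all Bayesian environments with prior $\mu$, define
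\[
R_T(\mu)=\sup\ \inf_{\text{learners}}\ (\text{Bayesian regret}),\qquad
S_T(\mu)=\sup\ (\text{Bayesian regret of Thompson sampling}).
\]
The learner in the first definition knows the Bayesian environment, but not $h^*$.

Our complexity measure involves neither rewards nor a choice of learner. An \emph{experiment} $e$ specifies, for each $h$, distributions $e_h(\cdot|s)\in\cC(s)$ and a distribution $e_h(\cdot|\tau)$ of a final signal $z$ from some finite set. Its outcome is $\omega=(\tau,z)$, and $e_h(\omega)$ is the product of these probabilities along $\omega$. For a finitely supported distribution $\rho$ over $\cH$ put
\[
\pi_\rho=\sum_h\rho(h)\pi_h,\qquad e_\rho=\sum_h\rho(h)e_h,\qquad
\rho_\omega(h)=\frac{\rho(h)e_h(\omega)}{e_\rho(\omega)}.
\]
If $h\sim\rho$ drives the experiment and a policy $\pi$ is played, then the outcome has distribution $\pi e_\rho$. The posterior is $\rho_\omega$ whatever $\pi$ is, and its mean is $\rho$. We compare two distributions of the outcome:
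\[
P^*(\omega)=\sum_h\rho(h)\pi_h(\tau)e_h(\omega),\qquad P(\omega)=\pi_\rho(\tau)e_\rho(\omega).
\]
Under $P^*$ one hypothesis drives both the experiment and the actions. Under $P$ the actions come from an independent copy. The \emph{gap} of the experiment is the total variation distance
\begin{equation}
\label{eq:gap}
g(\rho,e)=\TV(P^*,P)=\frac12\,\E_{P}\left|\frac{\pi_{\rho_\omega}(\tau)}{\pi_\rho(\tau)}-1\right|.
\end{equation}

A \emph{revelation process} starts from $\mu$ and makes two moves in each round $t$. First it \emph{splits} the current distribution, replacing it by a random distribution $\rho_t$ that has finitely many values and the same mean. Then it picks an experiment $e_t$, draws $\omega$ from the corresponding $P$, and moves to $(\rho_t)_\omega$. All choices may depend on the past. The \emph{variation} of $\mu$ is the supremum over these processes,
\[
V_T(\mu)=\sup\ \E\sum_{t=1}^Tg(\rho_t,e_t).
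\]
By \eqref{eq:gap}, it is the maximal variation of a posterior martingale when increments are measured by importance weights.

\begin{theorem}[Optimality of Thompson sampling]
\label{thm:main}
For every episode length, all sets $\cC(s)$, every hypothesis space, every prior $\mu$ and every $T$,
\[
\tfrac14V_T(\mu)\le R_T(\mu)\le S_T(\mu)\le V_T(\mu).
\]
\end{theorem}

The theorem is useful in both directions. If some algorithm guarantees regret at most $B$ against all hypotheses and environments, then Thompson sampling has Bayesian regret at most $4B$ in every Bayesian environment. Conversely, a lower bound for all algorithms needs to be proved only for Thompson sampling.

The constant in $S_T(\mu)\le4R_T(\mu)$ cannot be reduced below 2. Take two arms, $T=1$ and $\mu=(1-\varepsilon,\varepsilon)$. Playing the first arm always has Bayesian regret at most $\varepsilon$. If only the arm $h^*$ is rewarded, Thompson sampling has regret $2\varepsilon(1-\varepsilon)$.

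\subsection{All Achievable PAC-Bayesian Regret Bounds}

The next result concerns learners that are given no information about the environment.

\begin{theorem}
\label{thm:pac}
Let $B:\cH\to\mathbb R$ be any function.
\begin{enumerate}
\item[(a)] If $\E_{\mu}[B(h)]\ge V_T(\mu)$ for every prior $\mu$, then some proper learner has $\Reg_T(h)\le B(h)$ for all $h\in\cH$ in every environment.
\item[(b)] If any learner, proper or not, has this guarantee, then $\E_{\mu}[B(h)]\ge\frac14V_T(\mu)$ for every prior $\mu$.
\end{enumerate}
In particular, $\frac14\sup_\mu V_T(\mu)\le R_T(\cH)\le\sup_\mu V_T(\mu)$.
\end{theorem}

For PAC-Bayesian bounds in their usual form, let $\cH$ be the set of all distributions $q$ over a set of experts, and let $\pi_q$ be the mixed policy. Then $B(q)$ may be any function of $KL(q\|q_0)$, of a mutual information between states and actions, or of any other measure of complexity. Theorem~\ref{thm:pac} decides, within a factor of 4, whether the bound can hold for all $q$ simultaneously. It also shows that every achievable bound $B$ can be achieved as $4B$ by a proper learner. Thus leaving the policy class, or revising the choice of hypothesis during an episode, gains at most a constant factor.

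\subsection{Application to Model Order Selection}

Let $\cH$ be the disjoint union of classes $\cH_1,\dots,\cH_N$. Different hypotheses may have the same policy, so nested hierarchies are included. We call the problem a \emph{direct sum} if $o_0$ is fixed, the first action selects one of $N$ arbitrary episodic problems, and the policies of $\cH_j$ select problem $j$. In this case $R_n(\cH_j)$ denotes the minimax regret in problem $j$.

\begin{theorem}
\label{thm:select}
Let $(\varepsilon_1,\dots,\varepsilon_N)$ be a probability vector and let $\mu=\sum_j\varepsilon_j\mu_j$, where $\mu_j$ is a prior over $\cH_j$.
\begin{enumerate}
\item[(a)] If $R_n(\cH_j)\le c_jn^{\alpha_j}$ for all $n$ and $j$, where $c_j>0$ and $\alpha_j\in[\frac12,1]$, then
\[
V_T(\mu)\le\sum_j\Big(250\,c_j(\varepsilon_jT)^{\alpha_j}+5\sqrt{\varepsilon_jT}\Big).
\]
\item[(b)] In a direct sum,
\[
\sup_{\mu_1,\dots,\mu_N}V_T(\mu)\ge\frac12\sum_jR_{\lfloor\varepsilon_jT\rfloor}(\cH_j).
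\]
\end{enumerate}
\end{theorem}

A class with prior weight $\varepsilon$ therefore costs as much as playing against it alone for $\varepsilon T$ rounds. For square-root rates this gives an explicit law.

\begin{corollary}
\label{cor:select}
Let $d_j\ge1$ and $B_j>0$ for all $j$, and let $B_{\min}=\min_jB_j$.
\begin{enumerate}
\item[(a)] Suppose that $R_n(\cH_j)\le\sqrt{d_jn}$ for all $n$ and $j$. If
\[
\sum_j\frac{d_jT}{B_j}\le B_{\min},
\]
then some proper learner has regret at most $255B_j$ against $\cH_j$, for all $j$ simultaneously.
\item[(b)] Consider a direct sum with $R_n(\cH_j)\ge\kappa\min\{n,\sqrt{d_jn}\}$ for all $n\le T$ and all $j$. If some learner has regret at most $B_j\le\kappa T/32$ against $\cH_j$ for all $j$, then $\sum_jd_jT/B_j\le(32/\kappa)^2B_{\min}$.
\end{enumerate}
\end{corollary}

The condition has the form of the Pareto frontier for multiarmed bandits \citep{Lat15}, with class $j$ counting as $d_j$ arms. Bounds like (a) are known from corralling, which assumes base algorithms that are stable under importance weighting \citep{ALNS17,MZ21}. Here only the minimax rates are used. Part (b) shows that the obstruction found by \citet{MZ21} in specially built classes is present in every direct sum with these rates.

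\subsection{Application to Nonparametric Policy Classes}

Our last result illustrates how the variation can be estimated from both sides. Let $K=|{\cal A}|^L$, which is the number of actions in a contextual bandit.

\begin{theorem}
\label{thm:entropy}
Let $p>0$. Suppose that for each $\varepsilon\in(0,1)$ there is a set of at most $\exp(\varepsilon^{-p})$ functions on trajectories such that every $\pi_h$ is uniformly within $\varepsilon$ of one of them. Then, for a constant $C_p$ that depends only on $p$,
\[
R_T(\cH)\le C_p\cdot
\begin{cases}
\sqrt{KT},&p<1,\\
\sqrt{KT}\ln(2KT),&p=1,\\
(KT)^{p/(p+1)},&p>1.
\end{cases}
\]
For every $p\ge1$ and $T$, some two-armed contextual bandit problem satisfies the assumption and has $R_T(\cH)\ge T^{p/(p+1)}/32$.
\end{theorem}

Under a weaker, sequential covering assumption, \citet{FK18} obtained the exponent $\frac{p+2}{p+4}$ for $p\le2$ and $\frac p{p+1}$ for $p\ge2$. For classes with uniform covers, such as Lipschitz policies, Theorem~\ref{thm:entropy} improves the exponent for all $p<2$. It also shows that $\frac p{p+1}$ cannot be improved against adaptive environments.

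\section{Discussion}
\label{sec:dis}

We have shown that a single function of the prior, the variation $V_T(\mu)$, governs both exploration and model order selection in adversarial episodic reinforcement learning. Bounds in terms of cardinality, entropy or $KL$-divergence hold exactly to the extent that they dominate it.

The lower bound uses three features of the game. The environment adapts to past trajectories, the constraints on different nodes are separate, and rewards may depend on the whole trajectory. If the environment is further restricted to be oblivious, or to be a fixed unknown Markov decision process, our upper bounds remain valid but need not be tight. Our regret is the expected regret against a fixed comparator, as in \citet{FKL20}, and we make no claim about bounds that hold with high probability.

The best constant in the comparison of $S_T$ with $R_T$ lies between 2 and 4, and we do not know its value. The learner of Theorem~\ref{thm:pac} comes from the minimax theorem and need not be efficient. It would be valuable to find natural classes for which an approximation of $V_T$ yields a practical algorithm.

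\appendix

\section{Proofs}

Conditioning on the first round of a revelation process gives $V_0=0$ and
\begin{equation}
\label{eq:rec}
V_{n+1}(\mu)=\sup_{\mu=\sum_ip_i\rho_i}\ \sum_ip_i\,\sup_e\Big\{g(\rho_i,e)+\E_{P}V_n\big((\rho_i)_\omega\big)\Big\}.
\end{equation}
The outer supremum is over finite convex combinations, and $P=\pi_{\rho_i}e_{\rho_i}$ in the $i$-th term. Clearly $0\le V_n\le n$. Each $V_n$ is concave, because splittings of two distributions combine into a splitting of their mixture.

\subsection{Proof of Theorem \ref{thm:main}}

The lower bound rests on the following lemma about a single round.

\begin{lemma}
\label{lem:round}
Let $V$ be a bounded concave function of the prior, let $e$ be an experiment, and let $h^*\sim\rho$. There is a random model $M$, depending on $h^*$, and a message sent to the learner after the episode, such that for every policy $\pi$,
\begin{equation}
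\label{eq:round}
\E\big[J(\pi_{h^*},M)-J(\pi,M)\big]+\tfrac14\E V(\rho^+)\ \ge\ \tfrac14\Big(g(\rho,e)+\E_PV(\rho_\omega)\Big).
\end{equation}
Here $\rho^+$ is the posterior of $h^*$ given the trajectory, the reward and the message.
\end{lemma}

\begin{proof}
In this proof a complete trajectory also counts as a node. The symbol emitted there is the final signal, whose distribution is unconstrained. We write $\E_\pi$ for expectation under $\pi e_\rho$, so that $\E_P=\E_{\pi_\rho}$, and we abbreviate $g=g(\rho,e)$.

\emph{Step 1: the price of information.} For a prefix $u$ of an outcome, let $e_h(u)$ be the product of the emission probabilities along $u$, and let $\rho_u(h)=\rho(h)e_h(u)/e_\rho(u)$. Appending an action to $u$ does not change $\rho_u$. At a node $s$ with $e_\rho(s)>0$ define
\[
\bar e(y|s)=\sum_h\rho_s(h)e_h(y|s),\qquad
\lambda(s)=V(\rho_s)-\sum_y\bar e(y|s)V(\rho_{sy}).
\]
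The remaining nodes are never reached. There we take any admissible $\bar e(\cdot|s)$ and set $\lambda(s)=0$.

The distributions $\bar e(\cdot|s)$ are admissible because $\cC(s)$ is convex, and their product along $\omega$ is $e_\rho(\omega)$. Since $V$ is concave, $\lambda(s)\ge0$. Let $\Lambda(\omega)$ be the sum of $\lambda(s)$ over the nodes on $\omega$. Telescoping along the episode gives, for every policy $\pi$,
\begin{equation}
\label{eq:tele}
\E_\pi V(\rho_\omega)=V(\rho)-\E_\pi\Lambda.
\end{equation}

\emph{Step 2: bounding the price.} Call a node $s$ \emph{expensive} if the sum of $\lambda$ over $s$ and its ancestors exceeds 2. All descendants of an expensive node are expensive. Define an experiment $e'$ by $e'_h(\cdot|s)=\bar e(\cdot|s)$ at expensive nodes and $e'_h(\cdot|s)=e_h(\cdot|s)$ elsewhere.

If $s$ is the first expensive node on $\omega$, then $e'_\rho(\omega)$ is $e_\rho(s)$ times the product of $\bar e$ from $s$ onward, which equals $e_\rho(\omega)$. Hence $e'_\rho=e_\rho$, and the two experiments have the same $P$. Let $Q^*$, $\rho'_\omega$ and $g'=\TV(Q^*,P)$ be the analogues of $P^*$, $\rho_\omega$ and $g$ for $e'$.

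Let $\Lambda'(\omega)$ be the sum of $\lambda$ over the nodes on $\omega$ that are not expensive, so that $0\le\Lambda'\le\min\{2,\Lambda\}$. Under $e'$ the posterior moves as before at these nodes and stays fixed at expensive nodes. Thus \eqref{eq:tele} for $e'$ reads
\begin{equation}
\label{eq:tele2}
\E_\pi V(\rho'_\omega)=V(\rho)-\E_\pi\Lambda'.
\end{equation}
An outcome with $\Lambda(\omega)\le2$ passes no expensive node, so it has $Q^*(\omega)=P^*(\omega)$. For the other outcomes we use $(P-P^*)_+\le P$. By Markov's inequality,
\begin{equation}
\label{eq:trunc}
g=\sum_\omega\big(P(\omega)-P^*(\omega)\big)_+\le g'+P(\Lambda>2)\le g'+\tfrac12\E_P\Lambda.
\end{equation}

\emph{Step 3: the model.} Let $f(\omega)$ be the indicator of $Q^*(\omega)>P(\omega)$, so that $\E_{Q^*}f-\E_Pf=g'$. A fair coin, independent of $h^*$, declares the episode \emph{genuine} or a \emph{decoy}. A genuine episode uses the distributions $e'_{h^*}$ and sets $b=f$. A decoy uses the distributions $\bar e$ and sets $b=1-f$. The mean reward of the outcome $\omega$ is
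\begin{equation}
\label{eq:reward}
\tfrac34\,b(\omega)+\tfrac18\big(2-\Lambda'(\omega)\big)\in[0,1].
\end{equation}
To obtain a model in the sense of the game, draw in advance a final signal $z_\tau$ for every $\tau$, and let $r(\tau)$ be the value of \eqref{eq:reward} at $(\tau,z_\tau)$. The message consists of the coin and the signal of the realized trajectory. Given the trajectory and the message, the reward carries no further information about $h^*$.

\emph{Step 4: the regret.} Under any policy $\pi$, the outcome has distribution $\pi e_\rho$ on both sides of the coin. The outcome is therefore independent of the coin, and $b$ has mean $\frac12$. Hence
\[
\E J(\pi,M)=\tfrac38+\tfrac14-\tfrac18\E_\pi\Lambda'.
\]
Under $\pi_{h^*}$, the outcome has distribution $Q^*$ in a genuine episode and $P$ in a decoy. So $b$ has mean $\frac12(\E_{Q^*}f+1-\E_Pf)=\frac12(1+g')$. Since $\Lambda'\in[0,2]$, the mean of $\Lambda'$ is $\frac12(\E_{Q^*}\Lambda'+\E_P\Lambda')\le\E_P\Lambda'+g'$. Hence
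\[
\E J(\pi_{h^*},M)\ge\tfrac38(1+g')+\tfrac14-\tfrac18\big(\E_P\Lambda'+g'\big).
\]
Subtracting, and then using \eqref{eq:trunc} and $\Lambda'\le\Lambda$, we obtain
\begin{align}
\E\big[J(\pi_{h^*},M)-J(\pi,M)\big]
&\ge\tfrac14g'-\tfrac18\E_P\Lambda'+\tfrac18\E_\pi\Lambda'\notag\\
&\ge\tfrac14\big(g-\E_P\Lambda\big)+\tfrac18\E_\pi\Lambda'.\label{eq:inst}
\end{align}
The posterior $\rho^+$ is $\rho'_\omega$ after a genuine episode and $\rho$ after a decoy. By \eqref{eq:tele2},
\[
\tfrac14\E V(\rho^+)=\tfrac14V(\rho)-\tfrac18\E_\pi\Lambda'.
\]
When we add this to \eqref{eq:inst}, the terms that depend on $\pi$ cancel. What remains is $\frac14(g+V(\rho)-\E_P\Lambda)$, which is the right side of \eqref{eq:round} by \eqref{eq:tele}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Lower bound.} Fix $\xi>0$. We build a Bayesian environment that also sends messages to the learner. This is legitimate, since a learner may ignore them. The environment keeps track of the posterior $\nu$ of $h^*$ given all trajectories, rewards and messages so far. This posterior does not depend on the learner's strategy or private randomness.

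Suppose that $n+1$ rounds remain. Choose a splitting $\nu=\sum_ip_i\rho_i$ and experiments $e^i$ that attain $V_{n+1}(\nu)$ in \eqref{eq:rec} within $\xi$. The environment draws $i$ with probability $p_i\rho_i(h^*)/\nu(h^*)$ and announces it. The index $i$ then has probability $p_i$, and the posterior becomes $\rho_i$. Next the environment plays the round of Lemma~\ref{lem:round} for $\rho_i$, $e^i$ and $V_n$.

Given everything announced so far, the learner's policy is independent of $h^*$ and of the new model. By the lemma, the conditional expectation of the regret of this round plus $\frac14V_n(\rho^+)$ is at least $\frac14(V_{n+1}(\nu)-\xi)$. Summing over the rounds shows that every learner has Bayesian regret at least $\frac14(V_T(\mu)-T\xi)$. Letting $\xi\to0$ gives $R_T(\mu)\ge\frac14V_T(\mu)$.

\emph{Upper bound.} The inequality $R_T(\mu)\le S_T(\mu)$ is immediate. Fix a Bayesian environment, run Thompson sampling, and condition on the trajectories and rewards before round $t$. Let $\rho$ be the current posterior. Define an experiment whose final signal is the reward $z\in\{0,1\}$ by
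\[
e_h(o|s)=\frac{\E[m_t(s)\,m_t(o|s)\mid h^*=h]}{\E[m_t(s)\mid h^*=h]},\qquad
e_h(1|\tau)=\frac{\E[m_t(\tau)\,r_t(\tau)\mid h^*=h]}{\E[m_t(\tau)\mid h^*=h]}.
\]
Here $m_t(s)$ is the product of the observation probabilities along $s$. Where a ratio is undefined we take any admissible distribution. By convexity, $e_h(\cdot|s)\in\cC(s)$.

The ratios telescope to $e_h(\tau,1)=\E[m_t(\tau)r_t(\tau)\mid h^*=h]$, and similarly for $z=0$. Hence $\E J(\pi_{h^*},M_t)=P^*(z=1)$. The draw $h_t\sim\rho$ is independent of $(h^*,M_t)$, so the outcome of Thompson sampling has distribution $P$ and its next posterior is $\rho_\omega$. The expected regret of the round is
\[
P^*(z=1)-P(z=1)\le g(\rho,e)\le V_{T-t+1}(\rho)-\E_PV_{T-t}(\rho_\omega),
\]
by \eqref{eq:rec}. Taking expectations and summing over $t$ gives $S_T(\mu)\le V_T(\mu)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pac}}

\begin{proof}
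(b) A Bayesian environment conditioned on $h^*=h$ is an environment. So the learner has Bayesian regret at most $\E_\mu[B(h)]$ in every Bayesian environment with prior $\mu$. Thus $\E_\mu[B(h)]\ge R_T(\mu)\ge\frac14V_T(\mu)$.

(a) Describe a learner by the vector $x$ that assigns to each history $u$ of trajectories and rewards the product of the learner's action probabilities along $u$. Let $\bar\Pi$ be the closed convex hull of $\{\pi_h\}$. The proper learners are the vectors such that $x(\emptyset)=1$ and, for each history $u$ of fewer than $T$ rounds, there is $\pi\in\bar\Pi$ with $x(u,\tau,z)=x(u)\pi(\tau)$ for all $\tau$ and $z$. The set $\{(a,a\pi):a\in[0,1],\ \pi\in\bar\Pi\}$ is compact and convex, so these vectors form a compact convex set $X$.

In a fixed environment, the probability of a history is $x(u)$ times a factor that does not depend on $x$. The conditional distribution of the next model given $u$ does not depend on $x$ either. Hence $\Reg_T(h)$ is linear in $x$.

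Take finitely many pairs of a hypothesis $h_i$ and an environment, and let $F_i(x)$ be the regret for the $i$-th pair minus $B(h_i)$. A probability vector $(p_i)$ over the pairs defines a Bayesian environment with prior $\mu=\sum_ip_i\delta_{h_i}$. Thompson sampling is proper, so Theorem~\ref{thm:main} gives
\[
\min_{x\in X}\sum_ip_iF_i(x)\le V_T(\mu)-\E_\mu[B(h)]\le0.
\]
By the minimax theorem, some $x\in X$ has $F_i(x)\le0$ for all $i$. Each constraint defines a closed subset of the compact set $X$, so one $x$ satisfies the constraints for all pairs at once.

The last statement of the theorem follows by taking $B$ constant.
\end{proof}

\subsection{Proof of Theorem \ref{thm:select} and Corollary \ref{cor:select}}

The square-root potential used below goes back to \citet{AB09}, and to \citet{LS19} in the Bayesian setting.

\begin{proof}[Proof of Theorem \ref{thm:select}(a)]
Consider one round of a revelation process started at $\mu$, with distribution $\rho$ and experiment $e$. Let $w_j=\rho(\cH_j)$ and let $\rho^j$ be $\rho$ conditioned on $\cH_j$. Classes with $w_j=0$ contribute nothing and are omitted. Put
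\[
g_j=g(\rho^j,e),\qquad\delta_j=\TV\big(\pi_{\rho^j}e_{\rho^j},\ \pi_{\rho^j}e_\rho\big).
\]
Decomposing $P^*$ and $\pi_\rho$ over the classes and applying the triangle inequality gives
\begin{equation}
\label{eq:decomp}
g(\rho,e)\le\sum_jw_j(g_j+\delta_j).
\end{equation}
Fix $j$ and drop it from $w_j,g_j,\delta_j,\varepsilon_j,c_j,\alpha_j$. Let $x=\varepsilon T$. The weight $w$ is a martingale started at $\varepsilon$, and after the experiment it equals $w^+=w\,e_{\rho^j}(\omega)/e_\rho(\omega)$.

\emph{The terms $w\delta$.} For any policy $\pi$, the sum $\sum_\omega\pi\sqrt{e_\rho e_{\rho^j}}$ is the Hellinger affinity of two probability distributions, so it is at most 1. For $\pi=\pi_{\rho^j}$ it is at most $\sqrt{1-\delta^2}\le1-\delta^2/2$. This policy has weight $w$ in $\pi_\rho$, so
\[
\E_P\sqrt{w^+}=\sqrt w\sum_\omega\pi_\rho\sqrt{e_\rho e_{\rho^j}}\le\sqrt w-\tfrac12w^{3/2}\delta^2.
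\]
Splittings do not increase $\E\sqrt w$. Therefore $\E\sum_tw^{3/2}\delta^2\le2\sqrt\varepsilon$ and $\E\sum_t\sqrt w\le T\sqrt\varepsilon$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:between}
\E\sum_tw\delta\le\sqrt{2x}.
\end{equation}

\emph{The terms $wg$.} Fix an integer $n\ge1$ and let $\beta=4cn^\alpha$. By Theorem~\ref{thm:pac}, $V_i\le\beta$ on priors over $\cH_j$ for all $i\le n$. On these priors the function $\Psi=\frac1n\sum_{i=0}^{n-1}V_i$ is concave and takes values in $[0,\beta]$. By concavity,
\[
\Psi(\rho^j)-\sum_\omega\pi(\tau)e_{\rho^j}(\omega)\Psi(\rho^j_\omega)\ge0
\]
for every policy $\pi$. For $\pi=\pi_{\rho^j}$, averaging \eqref{eq:rec} over the horizons $0,\dots,n-1$ shows that the left side is also at least $g-\beta/n$.

Let $Y=w(\beta+\Psi(\rho^j))$, with $Y=0$ when $w=0$. As the perspective of a concave function, $Y$ is concave in $\rho$, and $Y\le2\beta w$. Its value $Y^+$ after the experiment satisfies
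\[
\E_PY^+=w\sum_\omega\pi_\rho(\tau)e_{\rho^j}(\omega)\big(\beta+\Psi(\rho^j_\omega)\big)\le Y-w^2(g-\beta/n)_+.
\]
By concavity of the square root,
\[
\E_P\sqrt{Y^+}\le\sqrt Y-\frac{w^{3/2}(g-\beta/n)_+}{2\sqrt{2\beta}}.
\]
Splittings do not increase $\E\sqrt Y$, and initially $Y\le2\beta\varepsilon$. Hence
\begin{equation}
\label{eq:within}
\E\sum_tw^{3/2}(g-\beta/n)_+\le4\beta\sqrt\varepsilon.
\end{equation}

Let $I_0$ be the set of rounds with $w>\varepsilon/4$. For $k\ge1$ let $I_k$ be the set of rounds with $4^{-k-1}\varepsilon<w\le4^{-k}\varepsilon$. For all $k\ge0$ we have $\E\sum_{t\in I_k}w\le4^{-k}x$, where the case $k=0$ uses the martingale property. Also, $w\le2^{k+1}w^{3/2}/\sqrt\varepsilon$ on $I_k$.

If $8^{-k}x\ge1$, we apply \eqref{eq:within} with $n=\lceil8^{-k}x\rceil\le2\cdot8^{-k}x$ and get
\[
\E\sum_{t\in I_k}wg\le4^{-k}x\frac\beta n+2^{k+3}\beta\le9\cdot2^k\beta\le72\cdot2^{-k/2}cx^\alpha.
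\]
The last step uses $\frac12\le\alpha\le1$. If $8^{-k}x<1$, then $g\le1$ bounds the same sum by $4^{-k}x\le2^{-k/2}\sqrt x$. Since $\sum_{k\ge0}2^{-k/2}<3.42$, adding \eqref{eq:between} gives
\[
\E\sum_tw(g+\delta)\le250\,cx^\alpha+5\sqrt x.
\]
Summing over $j$ in \eqref{eq:decomp} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:select}(b)]
Let $n_j=\lfloor\varepsilon_jT\rfloor$. For each $j$ take a revelation process of length $n_j$ in problem $j$, started at $\mu_j$, and let $v_j$ be its expected total gap. Continue it afterwards with experiments that do not depend on $h$. We interleave these processes so that the distribution always has the form $\sum_j\varepsilon_j\rho^j$, where $\rho^j$ is the state of process $j$.

At the start of a round, perform all pending splittings of the $\rho^j$. Together they form a splitting of the mixture. In the subtree of the first action $j$, the hypotheses of $\cH_j$ use the current experiment $e^j$ of process $j$. All other hypotheses use there the distributions $\bar e$ that the proof of Lemma~\ref{lem:round} associates with $\rho^j$ and $e^j$.

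On this subtree, $P^*$ and $P$ are $\varepsilon_j$ times their counterparts in problem $j$. The gap of the round is therefore $\sum_j\varepsilon_jg(\rho^j,e^j)$. The outcome falls in subtree $j$ with probability $\varepsilon_j$. In that case process $j$ advances by one round, while the class weights and the other states stay the same.

Thus the expected total gap equals the expected sum of the gaps of all the rounds completed by the individual processes. The number of times that process $j$ advances is binomial with parameters $T$ and $\varepsilon_j$, and it is independent of the path of that process. It is at least $n_j$ with probability at least $\frac12$, because a binomial median is at least the floor of the mean \citep{KB80}. Hence $V_T(\mu)\ge\frac12\sum_jv_j$. By Theorem~\ref{thm:pac}, the supremum of $v_j$ over priors and processes is at least $R_{n_j}(\cH_j)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:select}]
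(a) For any prior $\mu$ with class weights $\varepsilon_j$, Theorem~\ref{thm:select}(a) gives
\[
V_T(\mu)\le255\sum_j\sqrt{d_j\varepsilon_jT}\le\frac{255}2\sum_j\Big(\varepsilon_jB_j+\frac{d_jT}{B_j}\Big)\le255\sum_j\varepsilon_jB_j.
\]
The claim follows from Theorem~\ref{thm:pac}(a).

(b) By Theorems~\ref{thm:pac}(b) and~\ref{thm:select}(b), every probability vector $(p_j)$ satisfies
\begin{equation}
\label{eq:nec}
\sum_jp_jB_j\ge\frac\kappa8\sum_j\min\Big\{\lfloor p_jT\rfloor,\sqrt{d_j\lfloor p_jT\rfloor}\Big\}.
\end{equation}
Put $\varepsilon_j=(\kappa/32)^2d_jT/B_j^2$. Since $B_j\le\kappa T/32$, we have $\varepsilon_jT\ge d_j\ge1$. For the same reason, \eqref{eq:nec} for a point mass gives $B_j\ge\frac\kappa8\sqrt{d_jT}$, so $\varepsilon_j\le\frac1{16}$.

Let $I$ be a set of classes with $\varepsilon_I=\sum_{j\in I}\varepsilon_j\le1$. Give weight $\varepsilon_j$ to each $j\in I$, and add the remaining weight to a class that attains $B_{\min}$. Then \eqref{eq:nec} yields
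\[
(1-\varepsilon_I)B_{\min}+\sum_{j\in I}\varepsilon_jB_j\ge\frac\kappa{16}\sum_{j\in I}\sqrt{d_j\varepsilon_jT}=2\sum_{j\in I}\varepsilon_jB_j.
\]
Thus $\sum_{j\in I}\varepsilon_jB_j\le(1-\varepsilon_I)B_{\min}$, which forces $\varepsilon_I\le\frac12$. We can therefore add classes to $I$ one at a time without violating $\varepsilon_I\le1$. For the full set we get $\sum_j\varepsilon_jB_j\le B_{\min}$, which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:entropy}}

The upper bound combines chaining with the information-ratio argument of \citet{RVR16}.

\begin{proof}
\emph{Upper bound.} For $k\ge1$ let $u_h^k$ be an element of the cover at scale $2^{-k-1}$ that approximates $\pi_h$. Define $l_h^0=0$ and $l_h^k=\max\{l_h^{k-1},u_h^k-2^{-k-1}\}$, so that $l_h^k\le\pi_h\le l_h^k+2^{-k}$. The increment $f_h^k=l_h^k-l_h^{k-1}$ satisfies $0\le f_h^k\le\min\{\pi_h,2^{1-k}\}$. It depends on $h$ only through $U_k=(u_h^1,\dots,u_h^k)$. Under any prior, the entropy of $U_k$ is at most $H_k=\sum_{i=1}^k2^{(i+1)p}$.

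Fix $\rho$ and $e$. For a value $u$ of $U_k$, let $\rho(u)$ be its probability and let $e_u$ be the average of $e_h$ given $U_k=u$. We have $P-P^*=\sum_h\rho(h)\pi_h(e_\rho-e_h)$ and $\sum_\omega e_\rho(\omega)=K$. Writing $\pi_h=(\pi_h-l_h^n)+\sum_{k\le n}f_h^k$ for an integer $n\ge1$ gives
\[
g(\rho,e)\le2^{-n}K+\sum_{k=1}^n\ \sum_{u,\omega}\rho(u)f_u^k\,(e_\rho-e_u)_+.
\]
Terms with $\pi_\rho e_\rho=0$ vanish. By the Cauchy--Schwarz inequality, the $k$-th inner sum is at most
\[
\Big(\sum_{u,\omega}\rho(u)\frac{(f_u^k)^2e_\rho}{\pi_\rho}\Big)^{1/2}
\Big(\sum_{u,\omega}\rho(u)\frac{\pi_\rho(e_\rho-e_u)_+^2}{e_\rho}\Big)^{1/2}
\le\sqrt{2^{1-k}K}\,\sqrt{2D_k},
\]
where $D_k=\sum_u\rho(u)KL(\pi_\rho e_u\|\pi_\rho e_\rho)$. For the first factor we used $\sum_u\rho(u)(f_u^k)^2\le2^{1-k}\pi_\rho$. For the second we used $y\ln y-y+1\ge\frac12(1-y)_+^2$.

The quantity $D_k$ is the expected decrease in the entropy of $U_k$ caused by the experiment. Splittings do not increase the expected entropy, so the expected sum of $D_k$ over a revelation process is at most $H_k$. Another application of the Cauchy--Schwarz inequality gives
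\[
V_T(\mu)\le2^{-n}KT+2\sum_{k=1}^n\sqrt{2^{-k}KTH_k}.
\]
Here $H_k$ is at most $2^{kp}$ times a constant depending on $p$. Choose $n=\lceil\frac1{p+1}\log_2(2KT)\rceil$, sum the geometric series, and apply Theorem~\ref{thm:pac}.

\emph{Lower bound.} Let $\theta=T^{-1/(p+1)}$ and $n=\lceil\theta^{-p}\rceil=\lceil\theta T\rceil$. Take $n$ contexts, chosen freely by the environment, and let $\cH=\{0,1\}^n$. In context $i$ the policy $\pi_h$ plays the second arm with probability $\theta h_i$. One function covers the class at scales $\varepsilon\ge\theta/2$. At smaller scales $2^n$ functions suffice, and $n\ln2\le2\theta^{-p}\le\varepsilon^{-p}$ because $p\ge1$. So the assumption holds.

Start a revelation process from the uniform prior $\mu$. In each round show the first context $i$ whose bit is still unknown, and send $h_i$ as the final signal if and only if the second arm is played. As long as such a context exists, the gap is $\theta/4$ and a bit is revealed with probability $\theta/2$. The expected number of revealed bits is at most $\theta T/2\le n/2$. By Markov's inequality, with probability at least $\frac12$ some bit stays unknown throughout. Hence $V_T(\mu)\ge\theta T/8$, and Theorem~\ref{thm:pac} gives $R_T(\cH)\ge T^{p/(p+1)}/32$.
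\end{proof}

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2009)]{AABR09}
Abernethy, J., Agarwal, A., Bartlett, P.~L., and Rakhlin, A.
A stochastic view of optimal regret through minimax duality. In \emph{COLT}, 2009.

\bibitem[Agarwal et~al.(2017)]{ALNS17}
Agarwal, A., Luo, H., Neyshabur, B., and Schapire, R.~E.
Corralling a band of bandit algorithms. In \emph{COLT}, 2017.

\bibitem[Audibert \& Bubeck(2009)]{AB09}
Audibert, J.-Y. and Bubeck, S.
Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem[Auer et~al.(2002)]{ACB+02}
Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R.~E.
The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem[Aumann \& Maschler(1995)]{AM95}
Aumann, R.~J. and Maschler, M.
\emph{Repeated Games with Incomplete Information}. MIT Press, 1995.

\bibitem[Bubeck et~al.(2015)]{BDKP15}
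Bubeck, S., Dekel, O., Koren, T., and Peres, Y.
Bandit convex optimization: $\sqrt T$ regret in one dimension. In \emph{COLT}, 2015.

\bibitem[Eldowa et~al.(2024)]{ECMR24}
Eldowa, K., Cesa-Bianchi, N., Metelli, A.~M., and Restelli, M.
Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.

\bibitem[Foster \& Krishnamurthy(2018)]{FK18}
Foster, D.~J. and Krishnamurthy, A.
Contextual bandits with surrogate losses: Margin bounds and efficient algorithms. In \emph{NeurIPS}, 2018.

\bibitem[Foster et~al.(2020)]{FKL20}
Foster, D.~J., Krishnamurthy, A., and Luo, H.
Open problem: Model selection for contextual bandits. In \emph{COLT}, 2020.

\bibitem[Foster et~al.(2022)]{FRSS22}
Foster, D.~J., Rakhlin, A., Sekhari, A., and Sridharan, K.
On the complexity of adversarial decision making. In \emph{NeurIPS}, 2022.

\bibitem[Goo \& Hong(2026)]{GH26}
Goo, T. and Hong, K.
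Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

\bibitem[Gravin et~al.(2016)]{GPS16}
Gravin, N., Peres, Y., and Sivan, B.
Towards optimal algorithms for prediction with expert advice. In \emph{SODA}, 2016.

\bibitem[Kaas \& Buhrman(1980)]{KB80}
Kaas, R. and Buhrman, J.~M.
Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica}, 34(1), 1980.

\bibitem[Kuhn(1953)]{Kuh53}
Kuhn, H.~W.
Extensive games and the problem of information. In \emph{Contributions to the Theory of Games II}. Princeton University Press, 1953.

\bibitem[Lattimore(2015)]{Lat15}
Lattimore, T.
The Pareto regret frontier for bandits. In \emph{NIPS}, 2015.

\bibitem[Lattimore \& Gy\"orgy(2021)]{LG21}
Lattimore, T. and Gy\"orgy, A.
Mirror descent and the information ratio. In \emph{COLT}, 2021.

\bibitem[Lattimore \& Szepesv\'ari(2019)]{LS19}
Lattimore, T. and Szepesv\'ari, C.
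An information-theoretic approach to minimax regret in partial monitoring. In \emph{COLT}, 2019.

\bibitem[Marinov \& Zimmert(2021)]{MZ21}
Marinov, T.~V. and Zimmert, J.
The Pareto frontier of model selection for general contextual bandits. In \emph{NeurIPS}, 2021.

\bibitem[Mertens \& Zamir(1977)]{MZ77}
Mertens, J.-F. and Zamir, S.
The maximal variation of a bounded martingale. \emph{Israel Journal of Mathematics}, 27, 1977.

\bibitem[Osband et~al.(2013)]{ORVR13}
Osband, I., Russo, D., and Van~Roy, B.
(More) efficient reinforcement learning via posterior sampling. In \emph{NIPS}, 2013.

\bibitem[Rakhlin et~al.(2015)]{RST15}
Rakhlin, A., Sridharan, K., and Tewari, A.
Online learning via sequential complexities. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Russo \& Van~Roy(2016)]{RVR16}
Russo, D. and Van~Roy, B.
An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17, 2016.

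\bibitem[Russo \& Van~Roy(2018)]{RVR18}
Russo, D. and Van~Roy, B.
Learning to optimize via information-directed sampling. \emph{Operations Research}, 66(1), 2018.

\bibitem[Seldin et~al.(2011)]{SCL+11}
Seldin, Y., Cesa-Bianchi, N., Laviolette, F., Auer, P., Shawe-Taylor, J., and Peters, J.
PAC-Bayesian analysis of the exploration-exploitation trade-off. arXiv preprint, May 2011.

\bibitem[Sellke \& Valiant(2026)]{SV26}
Sellke, M. and Valiant, G.
Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

\bibitem[Thompson(1933)]{Tho33}
Thompson, W.~R.
On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 1933.

\end{thebibliography}

\end{document}
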